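# One-Sided Fourier Integral Estimates of the Failure Rate Function and Their Exact Minimax Mean Square Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a failure rate at a fixed age $x_0$ from $n$ lifetimes. These may be right censored by a continuous law whose tail decreases no faster than exponentially. The failure rate is assumed to agree on $[0,\infty)$ with a Fourier integral whose spectrum decreases rapidly. It need not be integrable or vanish at the origin. We obtain the local minimax mean square error, including its constant, and attain it with nonnegative estimates. For a spectrum decreasing like $\exp(-\rho|t|^r)$ with $r>1$, and for $x_0>0$, the error is of order $(\log n)^{(r+1)/2r}/n$. This is smaller than the order $\log n/n$ stated by Singpurwalla and Wong. For band-limited failure rates with an exponentially thinning risk set, the order at $x_0>0$ is $\sqrt{\log n}/n$. The rate $1/n$ cannot be attained uniformly on any of the neighborhoods considered.

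## 1. Introduction and Summary

Singpurwalla and Wong (1980), abbreviated SW, estimate a failure rate $h$ with the sinc kernel. Their Theorem 5.4 states a mean square error (MSE) of order $\log n/n$ when $h$ is integrable and its Fourier transform is $O(e^{-\rho|t|^r})$, $0<r\le2$. They also raise the possibility of reaching the order $1/n$.

That theorem has three limitations.

1. An integrable failure rate belongs to a defective lifetime distribution.
2. For $r\ge1$ the hypothesis makes $h$ real analytic. Since $h$ vanishes on the negative axis, only $h=0$ qualifies.
3. For $r<1$, SW's bandwidth and variance formula give $(\log n)^{1/r}/n$, not $\log n/n$.

The second limitation persists in later work. Berg, Politis, Suaray and Zeng (arXiv:0704.3281, Corollary 1) obtain $O(\log n/n)$ and $O(1/n)$ for the failure rate when the characteristic function decreases exponentially or has compact support. No nonnegative lifetime satisfies either condition.

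For functions observed on the whole line, the theory goes back to Davis (1975) and Ibragimov and Khas'minskii (1982). Exact constants are due to Golubev and Levit (1996) and Lepski and Levit (1998). The results closest to ours are the exact local minimax risks of Belitser (1998) and Belitser and Levit (2001), for analytic and infinitely smooth densities under censoring. Analytic functions observed on a bounded interval are treated by Artiles and Levit (2003) and Ibragimov (2004).

Here we require only that $h$ *agree on* $[0,\infty)$ with a Fourier integral having a rapidly decreasing spectrum. This admits proper lifetime distributions for every $r$. Censoring is allowed under condition (2.1) below. At any $h_0$ in the class with $h_0(x_0)>0$, we show that the local minimax MSE is asymptotically
$$\frac{h_0(x_0)}{P(\text{at risk at }x_0)}\cdot\frac{V_n}{n},$$
with $V_n$ explicit. For $x_0>0$ the results are as follows.

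| Spectrum | $V_n$, asymptotically |
|---|---|
| $e^{-\rho\lvert t\rvert^r}$, $r<1$ | $\pi^{-1}(\log n/2\rho)^{1/r}$ |
| $e^{-\rho\lvert t\rvert}$ | $\pi^{-1}(\log n/2\rho)\,(1-e^{-\pi x_0/\rho})^{-1/2}$ |
| $e^{-\rho\lvert t\rvert^r}$, $r>1$ | $\pi^{-1}\left(\frac{2r\rho}{\pi(r+1)x_0}\right)^{1/2}(\log n/2\rho)^{(r+1)/2r}$ |
| in $[-\sigma,\sigma]$ | $\pi^{-1}\left(\frac{\kappa\log n}{2x_0\log(1/\tau)}\right)^{1/2}$ |

In the last line, $\kappa$ is the long-run rate at which items leave the risk set, assumed positive. The number $\tau\in(0,1)$ depends only on $\sigma/\kappa$.

The first line has the known whole-line form, and we claim no novelty for it. We know of no earlier derivation of the other three, or of the general Theorem 5.3, which also covers $x_0=0$. The third line is faster than $\log n/n$. The fourth rules out $1/n$.

In Section 3 we construct a half-line replacement for the sinc kernel. Section 4 gives its variance and bias, together with a general lower bound. Section 5 contains the main theorems, and Section 6 evaluates and compares the rates.

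## 2. Preliminaries: Kernel Estimates and Their Risk

Let $X_1,\dots,X_n$ be independent lifetimes with $P(X_i>x)=e^{-H(x)}$, where $H(x)=\int_0^xh$. The censoring times $C_i\in(0,\infty]$ are independent of each other and of the lifetimes. We assume throughout that $\bar G(x)=P(C_i\ge x)$ is continuous and positive, and that
$$\lim_{x\to\infty}x^{-1}\log(1/\bar G(x))=\gamma<\infty .\tag{2.1}$$
Uncensored data correspond to $\bar G\equiv1$.

We observe $Z_i=\min(X_i,C_i)$ and the indicator $\Delta_i$ that a failure occurred at a finite $Z_i$. Fix $x_0\ge0$ and put
$$Y(x)=\#\{i:Z_i\ge x\},\qquad q_h(x)=e^{-H(x)}\bar G(x),\qquad v(h)=h(x_0)/q_h(x_0).$$
The *kernel estimate* with real kernel $k$ is
$$\tilde h[k]=\sum_{i:\Delta_i=1}k(Z_i)/Y(Z_i).\tag{2.2}$$
Without censoring this is $\sum_jk(X_{(j)})/(n-j+1)$, the form used by SW. Taking the positive part cannot increase the MSE, so all our upper bounds hold for nonnegative estimates.

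Smoothness is measured by a norm. Let $D$ be a strip $\{0\le\operatorname{Im}z\le b\}$, with $b\ge0$, or a segment $[-\sigma,\sigma]$. Let $\omega\ge0$ be an even function with $\omega(0)=0$ and $|z|\le Ce^{\omega(\operatorname{Re}z)}$ on $D$. For $f$ on $[0,\infty)$, define
$$\|f\|=\inf\Big\{\int_De^{\omega(\operatorname{Re}z)}|\mu|(dz):\ f(x)=\int_De^{izx}\mu(dz)\ \text{ for all }x\ge0\Big\},$$
where $\mu$ ranges over complex measures. Then $\|1\|=1$, $\|\bar f\|=\|f\|$ and $\sup|f|\le\|f\|$. Also, $f$ is Lipschitz with constant $C\|f\|$.

For a failure rate $h_0$ with $\|h_0\|<\infty$, the *local minimax MSE* is
$$R_n(\delta)=\inf_{\tilde h}\ \sup_{h\ge0,\ \|h-h_0\|\le\delta}E_h\big(\tilde h-h(x_0)\big)^2,$$
where the infimum is over all estimates. We say that $V_n$ *gives the exact risk at* $h_0$ if
$$\liminf_{n\to\infty}\frac{nR_n(\delta)}{V_n}\ge v(h_0)\ \text{ for every }\delta>0,\qquad \lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{nR_n(\delta)}{V_n}=v(h_0).\tag{2.3}$$

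## 3. Kernels Based on a One-Sided Fourier Integral

Write $\hat f(z)=\int e^{izx}f(x)\,dx$. By the Paley–Wiener theorem, the transforms of $L^2(0,\infty)$ form the Hardy space $H^2$ of the upper half-plane. This space is closed under multiplication by bounded analytic functions, and its members are the Poisson integrals of their boundary values.

Call a function $\Theta$ *admissible* if

- it is analytic in the upper half-plane, with $|\Theta|\le1$;
- $1-\Theta=\hat a$ for some $a\in L^2(0,\infty)$;
- $1-|\Theta(t)|^2$ is integrable on the real line.

For such a function, set
$$V_\Theta(x)=\frac1{2\pi}\int(1-|\Theta(t)|^2)\,dt+\int_x^\infty|a|^2,\qquad x\ge0 .$$
This is nonincreasing in $x$.

Let $f_+$ and $f_-$ be the restrictions of $u\mapsto\overline{a(x_0-u)}$ to $(0,x_0)$ and $(-\infty,0)$. Put $Q(z)=e^{izx_0}-\hat f_+(z)$, and define the kernel $K$ by
$$\hat K(z)=e^{izx_0}-\Theta(z)Q(z).\tag{3.1}$$
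The right side equals $e^{izx_0}\hat a+\Theta\hat f_+\in H^2$, so $K\in L^2(0,\infty)$. On the real line we have $\hat f_++\hat f_-=e^{itx_0}(1-\bar\Theta)$. Hence
$$Q=\bar\Theta e^{itx_0}+\hat f_-,\qquad \hat K=(1-|\Theta|^2)e^{itx_0}-\Theta\hat f_- .\tag{3.2}$$

If $1-|\Theta|^2$ is near the indicator of an interval, the first term of $\hat K$ is near the transform of a sinc kernel centered at $x_0$. The second term accounts for the absence of data at negative ages.

The construction is classical. The function $K$ is the Fourier image of a reproducing kernel of de Branges and Rovnyak (1966). For $\Theta$ as in (3.4) below, it is a Wiener–Hopf smoothing kernel. We prove the properties that we need.

**Lemma 3.1.** *Let $\Theta$ be admissible.*

(i) *$K$ is bounded and continuous on $[0,\infty)$, $K(x_0)=V_\Theta(x_0)$, and $\|K\|_2^2\le V_\Theta(x_0)$.*

(ii) *$V_\Theta(0)=\lim_{y\to\infty}y\operatorname{Re}(1-\Theta(iy))$, and $|Q(z)|\le1+\sqrt{x_0V_\Theta(0)}$ for $\operatorname{Im}z\ge0$.*

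(iii) *For every $y>0$,*
$$2y\int_0^\infty e^{-2yx}V_\Theta(x)\,dx=\frac1{2\pi}\int\big(1-|\Theta(t+iy)|^2\big)\,dt.\tag{3.3}$$

*Proof.* Write $-\Theta\hat f_-=-\hat f_-+\hat a\hat f_-$ and invert (3.2). For almost every $x>0$,
$$K(x)=\frac1{2\pi}\int(1-|\Theta|^2)e^{it(x_0-x)}dt+\int_{-\infty}^0a(x-u)\overline{a(x_0-u)}\,du .$$
The right side is bounded and continuous, and we take it as our version of $K$. At $x_0$ it equals $V_\Theta(x_0)$. The Cauchy–Schwarz inequality applied to (3.2) gives $|\hat K|^2\le(1-|\Theta|^2)+|\hat f_-|^2$. Plancherel's theorem completes (i).

On the real line, $2\operatorname{Re}\hat a=(1-|\Theta|^2)+|\hat a|^2$ is nonnegative and has integral $2\pi V_\Theta(0)$. Poisson's formula therefore gives $y\operatorname{Re}\hat a(iy)\to V_\Theta(0)$. Since $\|f_+\|_1\le\sqrt{x_0}\,\|a\|_2$, (ii) follows.

Poisson's formula also gives $\int2\operatorname{Re}\hat a(t+iy)\,dt=2\pi V_\Theta(0)$. As $1-|\Theta|^2=2\operatorname{Re}\hat a-|\hat a|^2$, the right side of (3.3) is $V_\Theta(0)-\int_0^\infty e^{-2yx}|a|^2$. Integration by parts shows that the left side is the same. //

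We use two families of functions $\Theta$. In both, $1-\Theta$ is bounded and is $O(1/|z|)$ at infinity, so admissibility is immediate. The values of $V_\Theta(0)$ follow from Lemma 3.1(ii).

For $\varphi\ge0$ continuous with compact support, the *outer function* is
$$\Theta(z)=\exp\Big\{\frac i\pi\int\frac{\varphi(u)}{u-z}du\Big\},\qquad V_\Theta(0)=\frac1\pi\int\varphi .\tag{3.4}$$
It satisfies $|\Theta(t)|=e^{-\varphi(t)}$ and $|\Theta(t+iy)|=e^{-P_y\varphi(t)}$, where
$$P_y\varphi(t)=\frac y\pi\int\frac{\varphi(u)\,du}{(t-u)^2+y^2}.$$

For $z_k=t_k+i\lambda$ with $t_k$ real and $\lambda>0$, the *Blaschke product* is
$$\Theta(z)=\prod_{k=1}^N\frac{z-z_k}{z-\bar z_k},\qquad V_\Theta(0)=2\lambda N .\tag{3.5}$$

## 4. The Variance, the Bias and a Lower Bound

The risk set thins exponentially, so $K$ must be damped at large ages. We do this with a factor that peaks at $x_0$, a device familiar from the theory of Christoffel functions (Máté, Nevai and Totik, 1991).

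For $\varepsilon>0$ and real $\Lambda$, an *$(\varepsilon,\Lambda)$-window* is a real continuous function $g$ with $g(x_0)=1$ and
$$|g(x)|\le(1+\varepsilon)1\{|x-x_0|\le\varepsilon\}+\varepsilon e^{-\Lambda x/2},\qquad x\ge0 .$$

**Lemma 4.1.** *Let $\varepsilon,d>0$, and let $\lambda>\Lambda/2$ be real. There is an $(\varepsilon,\Lambda)$-window $e^{-\lambda x}p(x)$, where $p$ is a real trigonometric polynomial with frequencies in $[-d,d]$.*

*Proof.* Let $c=\lambda-\Lambda/2$. Suppose that a finite measure on $[0,\infty)$ annihilates $e^{-cx+itx}$ for all $|t|\le d$. Its Laplace transform then vanishes on a segment inside the right half-plane, so the measure is zero. By the Hahn–Banach theorem, these functions span a dense subspace of $C_0[0,\infty)$.

Take a continuous $B$ with $0\le B\le1$ and $B(x_0)=1$, vanishing for $|x-x_0|>\varepsilon$. Approximate $e^{\Lambda x/2}B$ within $\eta$ and take real parts. This gives $|e^{-\lambda x}p-B|\le\eta e^{-\Lambda x/2}$. For small $\eta$, dividing $e^{-\lambda x}p$ by its value at $x_0$ gives the window. //

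**Theorem 4.2.** *Let $\mathcal H$ be a norm-bounded set of failure rates with $q_h(x)\ge c_0e^{-\Lambda x}$ on $\mathcal H$, where $c_0,\Lambda>0$. Let $g_n$ be $(\varepsilon_n,\Lambda)$-windows with $\varepsilon_n\to0$. Let $\Theta_n$ be admissible with kernel $K_n$, and put $k_n=g_n\operatorname{Re}K_n$. Then, uniformly on $\mathcal H$,*
$$E_h\Big(\tilde h[k_n]-\int_0^\infty k_nh\Big)^2\le\big(v(h)+o(1)\big)\frac{V_{\Theta_n}(x_0)}n .$$

*Proof.* Write $q=q_h$ and $J=1\{Y>0\}$. Let $\mathsf M(x)=\sum_i\Delta_i1\{Z_i\le x\}-\int_0^xYh$ be the counting process martingale. As in Ramlau-Hansen (1983),
$$\tilde h[k_n]-\int k_nh=\int k_n\frac JY\,d\mathsf M-\int k_nh(1-J).\tag{4.1}$$

The first term has second moment $\int k_n^2\,h\,E(J/Y)$. For $y\ge1$,
$$\frac1y\le\frac2{y+1},\qquad\frac1y\le\frac1{y+1}+\frac3{(y+1)(y+2)}.$$
Since $Y$ is binomial, it follows that
$$E(J/Y)\le\frac1{nq}\min\Big(2,\ 1+\frac3{nq}\Big).$$
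The functions $h/q$ are uniformly bounded and equicontinuous at $x_0$. Hence $ng_n^2hE(J/Y)\le v(h)+o(1)$ for $|x-x_0|\le\varepsilon_n$. Elsewhere this quantity is $O(\varepsilon_n^2)$. By Lemma 3.1(i), the first term of (4.1) obeys the stated bound.

By the Cauchy–Schwarz inequality, the second term has second moment at most $\|K_n\|_2^2\int g_n^2h^2e^{-nq}$. The part of this integral near $x_0$ is exponentially small. The rest is at most
$$C\varepsilon_n^2\int_0^\infty e^{-\Lambda x}\exp(-nc_0e^{-\Lambda x})\,dx\le\frac{C\varepsilon_n^2}{c_0\Lambda n}.$$
Minkowski's inequality completes the proof. //

### 4.1 An expression for the bias

Let $g(x)=\sum_jg_je^{i(s_j+i\lambda)x}$ be a window from Lemma 4.1 with $\lambda>0$. Let $\mu$ represent $h$. By Fubini's theorem, (3.1) and $g(x_0)=1$,
$$\int_0^\infty gKh-h(x_0)=-\sum_jg_j\int_D(\Theta Q)(z+s_j+i\lambda)\,\mu(dz).$$
Take real parts and put $C_g=\sum_j|g_j|$. For $k=g\operatorname{Re}K$ we obtain
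$$\Big|\int kh-h(x_0)\Big|\le C_g\|h\|\Big(1+\sqrt{x_0V_\Theta(0)}\Big)\sup_{z\in D,\ |s|\le d}e^{-\omega(\operatorname{Re}z)}|\Theta(z+s+i\lambda)| .\tag{4.2}$$

### 4.2 A lower bound for all estimates

Following Golubev and Levit (1996) and Belitser (1998), we perturb $h_0$ in the direction of the kernel.

**Lemma 4.3.** *Let $\|h_0\|<\infty$, $h_0(x_0)>0$ and $\delta,d>0$. Let $\nu\ge0$ satisfy $\limsup_{x\to\infty}x^{-1}\log q_{h_0}(x)\le-\nu$. Let $\Theta_n$ be admissible, with $V_{\Theta_n}(x_0)\to\infty$. Suppose there is an $\alpha<1$ such that*
$$\|e^{\nu x/2}pK_n\|=O(n^{\alpha/2})$$
*for each trigonometric polynomial $p$ with frequencies in $[-d,d]$. Then*
$$R_n(\delta)\ge(1+o(1))\,v(h_0)\,V_{\Theta_n}(x_0)/n .$$

*Proof.* Put $w(x)=q_{h_0}(x)e^{-\delta x/4}/(h_0(x)+\delta/4)$. This function is continuous, $w(x_0)<1/v(h_0)$, and $w(x)e^{(\nu+\delta/8)x}$ is bounded. Apply Lemma 4.1 with $\lambda=-\nu/2$, $\Lambda=-\nu-\delta/8$ and $\varepsilon$ small. We obtain a window $g=e^{\nu x/2}p$ with $g^2w\le1/v(h_0)$ everywhere.

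Write $V=V_{\Theta_n}(x_0)$ and $\psi=g\operatorname{Re}K_n$, so that $\psi(x_0)=V$. Consider the family
$$h_\theta=h_0+\delta/2+\theta\psi,\qquad|\theta|\le\theta_n=n^{-(1+\alpha)/4}.$$
We have $\theta_n\|\psi\|\to0$. Thus for large $n$, $\|h_\theta-h_0\|\le\delta$ and $h_\theta\ge h_0+\delta/4$.

The likelihood of one observation is smooth in $\theta$, with score $\Delta\psi(Z)/h_\theta(Z)-\int_0^Z\psi$. This is a martingale integral with mean zero and variance
$$I(\theta)=\int\psi^2q_{h_\theta}/h_\theta\le\int\psi^2w\le V/v(h_0).$$

The van Trees inequality (Gill and Levit, 1995) says that the Bayes MSE for $\theta$ is at least $1/(n\sup I+I_0)$. Here $I_0$ is the Fisher information of a smooth prior vanishing at the ends of the interval. For the prior $\theta_n^{-1}\cos^2(\pi\theta/2\theta_n)$ we have $I_0=\pi^2/\theta_n^2=o(n)$. Since $h_\theta(x_0)$ is affine in $\theta$ with slope $V$,
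$$R_n(\delta)\ge\frac{V^2}{nV/v(h_0)+o(n)} .\qquad//$$

## 5. Exact Rates of Convergence of the MSE

Throughout this section $\ell=\frac12\log n$.

**Definition 5.1.** A *rapidly decreasing class* is given by a strip $D=\{0\le\operatorname{Im}z\le b\}$, $b\ge0$, and a continuous even $\omega$ with $\omega(0)=0$, such that $\omega(t)/t^\beta$ is positive and nondecreasing on $(0,\infty)$ for some $\beta\in(0,1]$.

The weight $\omega(t)=\rho|t|^r$ qualifies for all $\rho,r>0$.

Define $T_n$ by $\omega(T_n)=\ell$, and put
$$\varphi_n=(\ell-\omega)_+,\qquad M_n=\frac1\pi\int\varphi_n .$$
For $|u|\le T_n$ we have
$$\varphi_n(u)\ge\ell\big(1-|u/T_n|^\beta\big)\ge\beta\ell\big(1-|u|/T_n\big).\tag{5.1}$$
Hence the integral below decreases from $\infty$ to $0$ as $W$ runs over $(T_n,\infty)$. For each $x>0$ there is therefore a unique root $W=W_n(x)>T_n$ of
$$\frac1\pi\int\frac{\varphi_n(u)}{(W-u)^2}\,du=x .\tag{5.2}$$
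We set
$$V_n=W_n(x_0)/\pi\quad\text{if }x_0>0,\qquad V_n=M_n\quad\text{if }x_0=0.\tag{5.3}$$
Bounding $W-u$ between $W-T_n$ and $W+T_n$ in (5.2) gives
$$\big|W_n(x)-\sqrt{M_n/x}\big|\le T_n .\tag{5.4}$$
Thus $T_n$, $M_n$ and $V_n$ tend to infinity and are bounded by powers of $\log n$.

For $c>0$, let $\Theta_{n,c}$ be the outer function (3.4) with $\varphi(t)=c\varphi_n(t/c)$, and let $K_{n,c}$ be its kernel.

We shall twice use the following fact.

> **(L)** If nonnegative nonincreasing functions $U_n$ on $(0,\infty)$ have Laplace transforms converging, at every positive argument, to the finite transform of a continuous function $U$, then $U_n\to U$ pointwise.

Indeed, the continuity theorem (Feller, 1971, XIII.1) gives convergence of the integrals over bounded intervals. Monotonicity then gives convergence at each point.

**Lemma 5.1.** *Fix $c>0$. If $x_0>0$, then $V_{\Theta_{n,c}}(x_0)\sim cV_n$. If $x_0=0$, then $V_{\Theta_{n,c}}(0)=c^2V_n$.*

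*Proof.* The second statement follows from (3.4).

For the first, write $\varphi=c\varphi_n(\cdot/c)$, $T=cT_n$ and $W=cW_n$. Define
$$\xi(t)=\frac1\pi\int\frac{\varphi(u)}{(t-u)^2}du\quad\text{for }|t|>T,\qquad\xi(t)=\infty\quad\text{for }|t|\le T.$$
A change of variable in (5.2) shows that $\{\xi>x\}=(-W(x),W(x))$. Therefore, for fixed $y>0$,
$$I_n:=\int\big(1-e^{-2y\xi(t)}\big)dt=4y\int_0^\infty e^{-2yx}W(x)\,dx,\qquad I_n\ge2T .$$

We compare $I_n$ with $I_n'=\int(1-e^{-2P_y\varphi(t)})\,dt$. Since $P_y\varphi\le y\xi$, we have $I_n'\le I_n$. For the reverse inequality, fix $\eta\in(0,1)$ and split the line into three parts.

- If $|t|\ge(1+\eta)T$, then $P_y\varphi\ge y\xi/(1+y^2/\eta^2T^2)$. By concavity of $1-e^{-s}$, the ratio of the two integrands tends to one uniformly.
- If $|t|\le(1-\eta)T$, then $P_y\varphi\to\infty$ uniformly, by (5.1). The ratio again tends to one uniformly.
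- The remaining set has length $4\eta T\le2\eta I_n$.

Hence $I_n'\sim I_n$, and (3.3) gives
$$\int_0^\infty e^{-2yx}V_{\Theta_{n,c}}(x)\,dx\sim\frac1\pi\int_0^\infty e^{-2yx}W(x)\,dx .\tag{5.5}$$

For $t>T$,
$$t^2\xi(t)=\frac2\pi\int_0^T\varphi(u)\frac{1+u^2/t^2}{(1-u^2/t^2)^2}\,du,$$
which decreases in $t$. So $W(x)$ decreases in $x$, while $\sqrt x\,W(x)$ increases. The functions $W(x)/W(x_0)$ are therefore locally equicontinuous on $(0,\infty)$ and are bounded by $\max(1,\sqrt{x_0/x})$.

Every subsequence thus has a further subsequence along which they converge to a continuous $U$ with $U(x_0)=1$. By dominated convergence, their Laplace transforms converge as well. Now (5.5) and (L) give $\pi V_{\Theta_{n,c}}(x_0)/W(x_0)\to1$ along that subsequence, and hence along the whole sequence. //

**Lemma 5.2.** (i) *Let $c>1$, and let $g$ be a fixed window from Lemma 4.1 with $\lambda>0$ and $d=1$. Then, with $o(\cdot)$ independent of $h$,*
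$$\Big|\int g\,(\operatorname{Re}K_{n,c})\,h-h(x_0)\Big|\le\|h\|\,o(n^{-1/2}).$$

(ii) *Let $c<1$. There is an $\alpha<1$ such that $\|pK_{n,c}\|=O(n^{\alpha/2})$ for each trigonometric polynomial $p$ with frequencies in $[-1,1]$.*

*Proof.* We use two inequalities. First, $\omega(\theta t)\le\theta^\beta\omega(t)$ for $0<\theta\le1$. Second, for fixed $\theta>1$ and $L>0$ there is a constant $C$ with $\omega(|t|+L)\le\omega(\theta t)+C$; to see this, treat $|t|\ge L/(\theta-1)$ and its complement separately. Write $\varphi=c\varphi_n(\cdot/c)$ and $\Theta=\Theta_{n,c}$.

(i) Fix $c_1\in(1,c)$. Choose $L$ so that, for all $|s|\le1$ and $0\le y\le b$, the Poisson kernel at $t+s+i(y+\lambda)$ gives mass at least $c_1/c$ to $[t-L,t+L]$. For $u$ in that interval,
$$\omega(u/c)\le\omega(t/c_1)+C\le c_1^{-\beta}\omega(t)+C .$$
Consequently
$$P_{y+\lambda}\varphi(t+s)\ge c_1\big(\ell-C-c_1^{-\beta}\omega(t)\big)_+\ge c_1^\beta(\ell-C)-\omega(t).$$
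The supremum in (4.2) is therefore $O(n^{-c_1^\beta/2})$. Since $c_1^\beta>1$ and $V_\Theta(0)$ is bounded by a power of $\log n$, (i) follows.

(ii) Let $S=|\Theta|^{-2}-1=e^{2\varphi}-1$ on the real line. By (3.1) and (3.2),
$$\hat K_{n,c}-S\Theta Q=e^{itx_0}-Q/\bar\Theta=-\hat f_-/\bar\Theta .$$
The function $1/\bar\Theta$ extends to a bounded analytic function in the lower half-plane. The right side is therefore the transform of a function supported on $(-\infty,0)$. So for $x\ge0$,
$$K_{n,c}(x)=\frac1{2\pi}\int_{-cT_n}^{cT_n}e^{-itx}S\Theta Q\,dt,\qquad|S\Theta|\le e^{\varphi}.$$

Fix $c_1\in(c,1)$. For $|t|\le cT_n$ and $|s|\le1$,
$$\omega(t+s)+\varphi(t)\le c_1^\beta\omega(t/c)+C+c\big(\ell-\omega(t/c)\big)\le c_1^\beta\ell+C .$$
Both $T_n$ and $\sup|Q|$ are bounded by powers of $\log n$. Thus any $\alpha\in(c_1^\beta,1)$ will do. //

**Theorem 5.3.** *Consider a rapidly decreasing class, fix $x_0\ge0$, and let $V_n$ be given by (5.3).*

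(i) *There are nonnegative estimates $\tilde h_n$, depending only on $\omega$, $b$ and $x_0$, such that for every $A<\infty$ and every censoring law as in Section 2,*
$$\limsup_{n\to\infty}\ \sup_{h\ge0,\ \|h\|\le A}\Big\{\frac n{V_n}E_h\big(\tilde h_n-h(x_0)\big)^2-v(h)\Big\}\le0 .$$

(ii) *$V_n$ gives the exact risk, in the sense of (2.3), at every $h_0$ with $\|h_0\|<\infty$ and $h_0(x_0)>0$.*

*Proof.* For $j=1,2,\dots$, let $c_j=1+1/j$, and let $g_j$ be a $(1/j,j)$-window from Lemma 4.1 with $\lambda=j$ and $d=1$. Put $k_{n,j}=g_j\operatorname{Re}K_{n,c_j}$.

By Lemmas 5.1 and 5.2(i) there is an $n_j$, depending only on $j,\omega,b,x_0$, such that for $n\ge n_j$,
$$V_{\Theta_{n,c_j}}(x_0)\le(1+4/j)V_n,\qquad\Big|\int k_{n,j}h-h(x_0)\Big|\le\frac{\|h\|}{j\sqrt n}.$$
Let $j(n)\to\infty$ so slowly that $n\ge n_{j(n)}$ for large $n$. Define $\tilde h_n=\max(0,\tilde h[k_{n,j(n)}])$.

If $\|h\|\le A$, then $q_h(x)\ge c_0e^{-\Lambda x}$ with $\Lambda=A+\gamma+1$. For $j\ge\Lambda$, the function $g_j$ is a $(1/j,\Lambda)$-window. Theorem 4.2 and Minkowski's inequality now give (i).

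Since $v(h)\to v(h_0)$ as $\|h-h_0\|\to0$, part (i) gives the upper bound in (2.3). For the lower bound, fix $c<1$ and apply Lemma 4.3 to $\Theta_{n,c}$, with $\nu=0$ and $d=1$. Its hypothesis is Lemma 5.2(ii). By Lemma 5.1, $\liminf nR_n(\delta)/V_n\ge c^2v(h_0)$. Now let $c\uparrow1$. //

We turn to the smoothest case. Here the rate at which the risk set thins enters the constant.

**Definition 5.2.** The *band-limited class* with bandwidth $\sigma>0$ is given by $D=[-\sigma,\sigma]$ and $\omega=0$.

If $\mu$ represents $h_0$ in this class, dominated convergence gives $H_0(x)/x\to\mu(\{0\})$. The *thinning rate*
$$\kappa=\lim_{x\to\infty}x^{-1}\log(1/q_{h_0}(x))=\gamma+\mu(\{0\})$$
therefore exists. For $\kappa>0$, put $d_\kappa(s)=|s|/\sqrt{s^2+\kappa^2}$ and
$$m_N=\min_{t_1,\dots,t_N\in[-\sigma,\sigma]}\ \max_{|t|\le\sigma}\ \prod_{k=1}^Nd_\kappa(t-t_k),\qquad\tau(\sigma,\kappa)=\inf_Nm_N^{1/N}.$$
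This is the hyperbolic Chebyshev constant of a segment (see Tsuji, 1959). We need only the following facts.

- Since $m_{N+N'}\le m_Nm_{N'}$, we have $m_N^{1/N}\to\tau$.
- We have $\tau\le m_1<1$. Chebyshev's lower bound for monic polynomials gives $\tau\ge\sigma/(2\sqrt{4\sigma^2+\kappa^2})>0$.
- By scaling, $\tau$ depends only on $\sigma/\kappa$. It is continuous, because $(\kappa/\kappa')d_\kappa\le d_{\kappa'}\le d_\kappa$ for $\kappa'\ge\kappa$.

For the Blaschke product (3.5), note that
$$|\Theta(t+i\lambda)|=\prod_kd_{2\lambda}(t-t_k).\tag{5.6}$$

**Lemma 5.4.** *In (3.5), let $N\to\infty$ with $\lambda$ fixed and all $t_k$ in a fixed interval $[-s,s]$. Put $M=2\lambda N$. Then $V_\Theta(x)\sim\pi^{-1}\sqrt{M/x}$ for each $x>0$.*

*Proof.* We have
$$-\log|\Theta(t+iy)|^2=\sum_k\log\Big(1+\frac{4\lambda y}{(t-t_k)^2+(y-\lambda)^2}\Big).$$
At $t=u\sqrt M$, with $u\ne0$, this tends to $2y/u^2$. For large $M$ it is at most $8y/u^2$ on $|u|\ge1$. By (3.3) and dominated convergence,
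$$\frac{2y}{\sqrt M}\int_0^\infty e^{-2yx}V_\Theta(x)\,dx\to\frac1{2\pi}\int\big(1-e^{-2y/u^2}\big)du=\sqrt{2y/\pi}=2y\int_0^\infty\frac{e^{-2yx}}{\pi\sqrt x}\,dx .$$
Now apply (L). //

**Lemma 5.5.** *Let $t_1,\dots,t_N\in[-s,s]$ maximize $\prod_{j<k}d_\kappa(t_j-t_k)$, where $s,\kappa>0$. Let $\Theta$ be given by (3.5) with $\lambda=\kappa/2$. Then*
$$K(x)=e^{-\kappa x/2}\sum_kA_ke^{-it_kx},\qquad|A_k|\le\sqrt{\kappa V_\Theta(x_0)}\ \tau(s,\kappa)^{-N}.$$

*Proof.* The $t_k$ are distinct, and $|\Theta|=1$ on the real line. By (3.2), $\hat K=-\Theta\hat f_-$, which is orthogonal to $\Theta H^2$. The space $\Theta H^2$ consists of the members of $H^2$ that vanish at every $z_k$. Since $\hat f(z_k)=\langle f,e^{-i\bar z_kx}\rangle$, the kernel $K$ is a linear combination of the functions $e^{-i\bar z_kx}$. This is the stated form.

Let $\Theta_k$ be $\Theta$ with its $k$th factor omitted, and define $f_k$ by $\hat f_k(z)=i\Theta_k(z)/(z-\bar z_k)$. Then $\|f_k\|_2=\kappa^{-1/2}$ and $\langle f_k,K\rangle=\bar A_k\Theta_k(z_k)/\kappa$. Hence
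$$|A_k|\le\sqrt\kappa\,\|K\|_2/|\Theta_k(z_k)|.$$
By the maximizing property of the points,
$$|\Theta_k(z_k)|=\max_{|t|\le s}\prod_{j\ne k}d_\kappa(t-t_j)\ge\tau(s,\kappa)^{N-1}.$$
Lemma 3.1(i) completes the proof. //

**Theorem 5.6.** *In the band-limited class, let $\|h_0\|<\infty$ and $h_0(x_0)>0$, and suppose that the thinning rate $\kappa$ is positive. Put*
$$M_n=\frac{\kappa\log n}{2\log(1/\tau(\sigma,\kappa))}.$$
*The exact risk at $h_0$ is given by $V_n=\pi^{-1}\sqrt{M_n/x_0}$ if $x_0>0$, and by $V_n=M_n$ if $x_0=0$.*

*Proof.* *Upper bound.* If $\|h-h_0\|\le\delta$, then $q_h(x)\ge c_0e^{-\Lambda x}$ with $\Lambda=\kappa+2\delta$. Put
$$2\lambda=\kappa+3\delta,\qquad\tau'=\tau(\sigma+\delta,2\lambda),\qquad N=\lceil(1+\delta)\ell/\log(1/\tau')\rceil .$$
Let $\Theta_n$ be the product (3.5) whose $t_k$ attain the minimum $m_N$ for the parameters $(\sigma+\delta,2\lambda)$. By (5.6),
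$$|\Theta_n(t+i\lambda)|\le n^{-(1+\delta)/2+o(1)}\qquad\text{for }|t|\le\sigma+\delta .$$

Take $(\varepsilon,\Lambda)$-windows from Lemma 4.1 with this $\lambda$ and with $d=\delta$. For each fixed $\varepsilon$, the bias (4.2) is $o(n^{-1/2})$, uniformly on the neighborhood. This remains true when $\varepsilon=\varepsilon_n\to0$ slowly enough. Theorem 4.2 then gives
$$R_n(\delta)\le\Big(\sup_{\|h-h_0\|\le\delta}v(h)+o(1)\Big)V_{\Theta_n}(x_0)/n .$$
By Lemma 5.4, or by (3.5) when $x_0=0$, the ratio $V_{\Theta_n}(x_0)/V_n$ has a limit as $n\to\infty$. By continuity of $\tau$, this limit tends to one as $\delta\downarrow0$.

*Lower bound.* Fix $c\in(0,1)$. Take $\Theta_n$ from Lemma 5.5 with
$$s=c\sigma,\qquad N=\lfloor c\ell/\log(1/\tau(c\sigma,\kappa))\rfloor .$$
Then $|A_k|\le n^{c/2+o(1)}$. If $p$ has frequencies in $[-d,d]$ with $d=(1-c)\sigma$, then $e^{\kappa x/2}pK_n$ has frequencies in $[-\sigma,\sigma]$ and norm at most $n^{c/2+o(1)}$. Thus Lemma 4.3 applies with $\nu=\kappa$ and any $\alpha\in(c,1)$. As before, $V_{\Theta_n}(x_0)/V_n$ has a limit, and this limit tends to one as $c\uparrow1$. //

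## 6. A Comparison of the Rates of Convergence

We first evaluate (5.3) for the type of decrease considered by SW.

**Theorem 6.1.** *Let $\omega(t)=\rho|t|^r$ with $\rho,r>0$. Then*
$$T_n=\Big(\frac{\log n}{2\rho}\Big)^{1/r},\qquad M_n=\frac{2r\rho}{\pi(r+1)}\Big(\frac{\log n}{2\rho}\Big)^{1+1/r}.$$
*In Theorem 5.3 we have $V_n=M_n$ at $x_0=0$. For $x_0>0$,*
$$\pi V_n\sim\begin{cases}T_n,&r<1,\\ T_n\,(1-e^{-\pi x_0/\rho})^{-1/2},&r=1,\\ \sqrt{M_n/x_0},&r>1.\end{cases}$$

*Proof.* The formulas for $T_n$ and $M_n$ follow by direct calculation.

If $r<1$, then $M_n=o(T_n^2)$. So $W_n\sim T_n$, by (5.4) and $W_n>T_n$.

If $r>1$, then $T_n^2=o(M_n)$. So (5.4) gives $W_n(x_0)\sim\sqrt{M_n/x_0}$.

If $r=1$, two integrations by parts turn (5.2) into
$$\frac\rho\pi\log\frac{W^2}{W^2-T_n^2}=x_0 ,$$
and solving for $W$ gives the middle line. //

A failure rate satisfying the hypothesis of SW's Theorem 5.4 has finite norm for $\omega=\rho'|t|^r$, for every $\rho'<\rho$, by Fourier inversion. Theorem 5.3 therefore covers their class. It also covers proper lifetime distributions, censored data and all $r>0$.

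On the whole line, the corresponding variance factor is $T_n/\pi$. Theorem 6.1 shows how the origin changes this at a fixed positive age. For $r<1$ there is no first-order effect. For $r=1$ the constant changes. For $r>1$ the exponent of $\log n$ changes from $1/r$ to $(r+1)/2r$, which is still less than one.

**Theorem 6.2.** *Under the assumptions of Theorem 5.3(ii) or Theorem 5.6, for every $\delta>0$,*
$$\liminf_{n\to\infty}\ nR_n(\delta)/\sqrt{\log n}>0 .$$
*In particular, no estimate has MSE $O(1/n)$ uniformly on any of these neighborhoods.*

*Proof.* For the band-limited class this follows from Theorem 5.6. For a rapidly decreasing class, (5.1) gives $M_n\ge\beta\ell T_n/\pi$. For $x_0>0$, (5.4) and $W_n>T_n$ give $2W_n(x_0)\ge\sqrt{M_n/x_0}$. The claim now follows from Theorem 5.3(ii). //

### 6.1 Examples

(i) The constant failure rate of the exponential distribution is not integrable, but it belongs to all our classes. With $\omega=\rho t^2$ and $x_0>0$, the local minimax MSE around it has order $(\log n)^{3/4}/n$. With $\omega=e^{|t|}-1$ we have $T_n\sim\log\log n$ and $M_n\sim\pi^{-1}\log n\log\log n$. By (5.4), the order is then $\sqrt{\log n\,\log\log n}\,/n$.

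(ii) Let $h(x)=\alpha e^{-\alpha x}$. SW judge the sinc estimate to be inferior for this function, because of its jump at the origin. It is represented by a point mass at $z=i\alpha$, so $\|h\|\le\alpha$ for every $\omega$ when $b\ge\alpha$. Given $\eta>0$, Theorem 5.3 with $r$ large gives an MSE of order at most $(\log n)^{1/2+\eta}/n$ at $x_0>0$. This holds uniformly on norm balls containing $h$.

(iii) The seasonal failure rate $h_0(x)=m+m'\cos\sigma x$, with $|m'|<m$, is band-limited, and $\kappa=m+\gamma$. Theorem 5.6 gives the order $\sqrt{\log n}/n$ at positive ages and $\log n/n$ at age zero.

## 7. Concluding Remarks

The number $W_n(x_0)$ of (5.2) plays the role of SW's reciprocal bandwidth. Unlike that quantity, it depends on the age, because the data stop at the origin. For $r>1$ it is much larger than the highest frequency $T_n$ that is visible above the noise.

Our results are asymptotic and concern a fixed age. The windows come from a density argument and are changed slowly with $n$, so we make no claim about moderate samples. The estimates use knowledge of the smoothness class, and in Theorem 5.6 also of $\kappa$. We have not treated adaptation, algebraic decrease of the spectrum (SW's Theorem 5.7), or follow-up that ends at a finite age.

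Finally, Theorem 6.2 concerns uniform performance on a neighborhood. It does not exclude the rate $1/n$ at a single failure rate or within a parametric family. It does show that neither repeated jackknifing nor any other method can deliver that rate throughout one of these neighborhoods.
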